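# A short proof of the error bounds behind the balancing principle in supervised learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the error bounds of Lu, Mathé and Pereverzev for learning with a general regularization scheme. They hold in the population, kernel and empirical norms, and are expressed through a general source condition and the effective dimension. We derive all three from one elementary operator inequality and one application of Bernstein's inequality. The proof covers the whole original range of parameters. It requires no factorization of the index function, no Cordes or Löwner–Heinz inequality, and no resolvent expansion. We then deduce the bounds for the balancing principle, and we correct the statement for the variant that compares only neighboring estimators.

*Keywords:* supervised learning, general source condition, effective dimension, balancing principle

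*2020 MSC:* 62G08, 65J20, 68Q32

## 1. Introduction

General regularization schemes give a common analysis of spectral cut-off, iterated Tikhonov regularization and gradient descent. Bauer et al. [1] studied them in learning under general source conditions, and Caponnetto and De Vito [2] showed how the effective dimension governs optimal rates. The main error estimate of Lu et al. [3, Thm. 4.9] combines both aspects, in three norms. Their adaptive result [3, Thm. 5.4] rests on it.

The difficulty is that smoothness is expressed through the covariance operator, while the algorithm uses its empirical version. In [3] this gap is bridged separately for two classes of index functions and for two norms. The argument uses four probabilistic estimates, among them a resolvent bound of Guo et al. [4], and an inequality for operator square roots. A further comparison gives the empirical norm.

Two later studies are closest to the present one. Blanchard et al. [5] combine the kernel and empirical norms into a single norm. They also replace operator monotonicity by a Hilbert–Schmidt perturbation bound for sublinear functions, but retain a factorization of the index function into a sublinear and a Lipschitz part. Gupta and Sivananthan [6] remove the factorization by passing to negative powers of the regularized covariance operators. To compare these powers they split the exponent, using a telescoping identity for its integer part, and the Cordes inequality with a Neumann series for its fractional part. The Neumann series restricts the regularization parameter to a range which shrinks as the confidence grows.

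We take the combined norm from [5] and the passage to negative powers from [6]. Our contribution is to observe that one weighted inequality, Proposition 4.1, handles all exponents at once and needs no smallness condition. It controls the approximation error, the noise, and the change from the empirical to the population norm. Its proof is an entrywise comparison in two eigenbases, the classical device behind Lipschitz estimates in the Hilbert–Schmidt norm, cf. [5, App. A].

The error estimate of [3] is recovered in full as Theorem 4.3. Section 5 treats the balancing principle. Section 6 shows that the assertion of [3, Thm. 5.4] about the rule with neighboring comparisons needs two corrections.

## 2. Setup, notation and the effective dimension

### 2.1. Setup and notation

The data $(x_i,y_i)$, $i=1,\dots,n$, are drawn independently from a distribution $\rho$ on $X\times\mathbb R$ with $|y|\le M$ almost surely. Let $\mathcal H$ be a separable reproducing kernel Hilbert space with a measurable kernel satisfying $K(x,x)\le\kappa^2$, and put $K_x=K(x,\cdot)$. Unmarked norms are Hilbert space norms or operator norms. With $u\otimes v=\langle\cdot,v\rangle u$, let

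$$
T=\mathbb E\,K_x\otimes K_x,\qquad T_x=\frac1n\sum_{i=1}^nK_{x_i}\otimes K_{x_i},\qquad S_x^*y=\frac1n\sum_{i=1}^ny_iK_{x_i}.
$$

Both operators are non-negative and of trace class, and we assume $T\neq0$. We fix $b\ge\kappa^2$, so that their spectra lie in $[0,b]$. (In [3] this endpoint is also written $\kappa$.) The population and empirical $L_2$-norms are given by

$$
\|f\|_\rho^2=\langle Tf,f\rangle,\qquad \|f\|_{\rho_x}^2=\langle T_xf,f\rangle .
$$

As in [3], the regression function need not belong to $\mathcal H$. We only assume that its $L_2$-projection onto the closure of $\mathcal H$ is represented by some $f^\dagger\in\mathcal H$, taken of minimal norm. By orthogonality,

$$
\mathbb E\,(y-f^\dagger(x))K_x=0. \tag{1}
$$

### 2.2. The effective dimension

Put

$$
\mathcal N(\lambda)=\operatorname{Tr}\big((\lambda I+T)^{-1}T\big),\qquad s(\lambda)=\sqrt{\frac{\mathcal N(\lambda)}{n\lambda}} .
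$$

The function $\mathcal N$ is continuous and decreasing, while $\lambda\mathcal N(\lambda)$ is increasing. Hence

$$
\sqrt a\,s(a\lambda)\le s(\lambda)\le a\,s(a\lambda),\qquad a\ge1. \tag{2}
$$

Define $\lambda_*$ by $s(\lambda_*)=1$, fix $0<c\le1$, and let $\Lambda=[c\lambda_*,b]$. The range in [3, Thm. 4.9] is the case $c=1$. We have

$$
s(\lambda)\le 1/c,\qquad \mathcal N(\lambda)\ge\nu:=\mathcal N(b)>0,\qquad\lambda\in\Lambda. \tag{3}
$$

Throughout, $0<\eta<1$ and $\ell=\log(6/\eta)>1$.

## 3. Regularization schemes and source conditions

### 3.1. Regularization schemes

**Definition 3.1** (cf. [3, Def. 3.1]). Let $g_\lambda$, $0<\lambda\le b$, be functions on $[0,b]$, and put $r_\lambda(t)=1-tg_\lambda(t)$. They form a *regularization of qualification at least $p$* if, for all $t$ and $\lambda$,

$$
|g_\lambda(t)|\le\gamma_{-1}/\lambda,\qquad |r_\lambda(t)|\le\gamma_0,\qquad t^p|r_\lambda(t)|\le\gamma_p\lambda^p .
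$$

With $\gamma=\max\{\gamma_{-1}+\gamma_0+1,\,2^p\gamma_0,\,2^p\gamma_p\}$ these conditions give

$$
|g_\lambda(t)|\le\frac\gamma\lambda\Big(1+\frac t\lambda\Big)^{-1},\qquad |r_\lambda(t)|\le\gamma\Big(1+\frac t\lambda\Big)^{-p}. \tag{4}
$$

The estimator is $f_z^\lambda=g_\lambda(T_x)S_x^*y$, and its error is

$$
e_\lambda:=f_z^\lambda-f^\dagger=g_\lambda(T_x)\xi-r_\lambda(T_x)f^\dagger,\qquad \xi:=S_x^*y-T_xf^\dagger . \tag{5}
$$

### 3.2. Source conditions

An *index function* is a continuous non-decreasing function on $[0,b]$ which vanishes exactly at $0$. An exponent $p$ *covers* an index function $h$ if $h(t)\le D(t/\lambda)^ph(\lambda)$ for some $D$ and all $0<\lambda\le t\le b$.

**Assumption 3.2.** We have $f^\dagger=\varphi(T)v$, where $\|v\|\le1$ and $\varphi$ is an index function. The regularization has qualification at least $p=q+\frac12$, where $q>0$, and $p$ covers $\sqrt t\,\varphi(t)$.

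With $R=\varphi(b)$, the assumption and the monotonicity of $\varphi$ yield

$$
\|f^\dagger\|\le R,\qquad \varphi(t)\le D\,\varphi(\lambda)\Big(1+\frac t\lambda\Big)^q,\quad 0\le t\le b,\ \ 0<\lambda\le b. \tag{6}
$$

The hypotheses of [3, Thm. 4.9] are that either

1. $\varphi$ is operator monotone and the qualification is at least $3/2$, or
2. $\varphi=\vartheta\psi$, with an operator Lipschitz index function $\vartheta$ and an operator monotone index function $\psi$, and the qualification covers $\vartheta(t)t^{3/2}$.

Both imply Assumption 3.2, by the following known fact [7, Lem. 3]. A direct proof with $2\times2$ matrices is given in the appendix.

**Lemma 3.3.** *The exponent $1$ covers every operator monotone index function.*

Indeed, in the first case we take $q=1$. In the second, $p-\frac32$ covers $\vartheta$ and $1$ covers $\psi$, so that $p$ covers $\sqrt t\,\vartheta(t)\psi(t)$.

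From now on $C$ denotes constants which depend only on $\kappa,M,\nu,c,\gamma,p,D,R$. In particular, they do not depend on $n$, $\lambda$ or $\eta$.

## 4. Error estimates

We begin with the operator inequality on which the analysis is based.

**Proposition 4.1.** *Let $A-I$ and $B-I$ be compact, self-adjoint and non-negative, and put $\delta=\|(B-A)A^{-1/2}\|_{\rm HS}$. Then, for every $q>0$,*

$$
\|(B^{-q}-A^{-q})A^{1/2}\|_{\rm HS}\le\max\{1,q\}\,\delta . \tag{7}
$$

*In particular,*

$$
\|B^{-q}-A^{-q}\|\le\max\{1,q\}\,\delta,\qquad \|A^{1/2}B^{-1/2}\|=\|B^{-1/2}A^{1/2}\|\le1+\delta . \tag{8}
$$

*Proof.* For $\alpha,\beta\ge1$ let $\theta=\min\{\alpha,\beta\}/\max\{\alpha,\beta\}$. Then

$$
|\beta^{-q}-\alpha^{-q}|\le1-\theta^q\le\max\{1,q\}(1-\theta)\le\max\{1,q\}\frac{|\beta-\alpha|}{\alpha}.
$$

Take orthonormal bases with $Av_j=\alpha_jv_j$ and $Bu_i=\beta_iu_i$. With respect to this pair of bases, the operators $(B^{-q}-A^{-q})A^{1/2}$ and $(B-A)A^{-1/2}$ have the entries

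$$
(\beta_i^{-q}-\alpha_j^{-q})\sqrt{\alpha_j}\,\langle v_j,u_i\rangle\qquad\text{and}\qquad\frac{\beta_i-\alpha_j}{\alpha_j}\sqrt{\alpha_j}\,\langle v_j,u_i\rangle .
$$

Summing squares proves (7). The first bound in (8) follows since $\|A^{-1/2}\|\le1$, and the second follows from (7) with $q=\frac12$. ∎

For given $\lambda$ we shall use

$$
A=I+T/\lambda,\qquad B=I+T_x/\lambda .
$$

### 4.1. A probabilistic estimate

The sample enters the analysis through the single quantity

$$
\Delta=\Delta(\lambda):=\Big(\|(B-A)A^{-1/2}\|_{\rm HS}^2+\lambda^{-2}\|A^{-1/2}\xi\|^2\Big)^{1/2}.
$$

We recall Bernstein's inequality in a separable Hilbert space, due to Pinelis, in the form given by Smale and Zhou [8, Lem. 2]. If $\zeta_1,\dots,\zeta_n$ are independent copies of $\zeta$ and $\|\zeta\|\le L$ almost surely, then with probability at least $1-\eta$

$$
\Big\|\frac1n\sum_{i=1}^n\zeta_i-\mathbb E\zeta\Big\|\le\frac{2L\log(2/\eta)}n+\sqrt{\frac{2\,\mathbb E\|\zeta\|^2\log(2/\eta)}n}. \tag{9}
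$$

**Lemma 4.2.** *For each $\lambda\in\Lambda$ we have $\Delta(\lambda)\le Cs(\lambda)\ell$ with probability at least $1-\eta$.*

*Proof.* Consider the random Hilbert–Schmidt operator

$$
\zeta=w\otimes k,\qquad w=\big(K_x,\;y-f^\dagger(x)\big)\in\mathcal H\oplus\mathbb R,\qquad k=\lambda^{-1}A^{-1/2}K_x\in\mathcal H .
$$

By (1), the left-hand side of (9), in the Hilbert–Schmidt norm, equals $\Delta$. Moreover,

$$
\|w\|\le W:=\kappa+M+\kappa R,\qquad\|k\|\le\frac\kappa\lambda,\qquad\mathbb E\|k\|^2=\frac{\operatorname{Tr}(A^{-1}T)}{\lambda^2}=\frac{\mathcal N(\lambda)}\lambda .
$$

Thus (9) gives $\Delta\le W\big(2\kappa/(n\lambda)+\sqrt2\,s(\lambda)\big)\ell$. Finally, $1/(n\lambda)=s(\lambda)^2/\mathcal N(\lambda)\le s(\lambda)/(c\nu)$ by (3). ∎

### 4.2. Error bounds

The next result contains [3, Thm. 4.9], with one logarithmic factor fewer in the empirical norm.

**Theorem 4.3.** *Let Assumption 3.2 hold, and let $\lambda\in\Lambda$. With probability at least $1-\eta$,*

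$$
\begin{aligned}
\|f^\dagger-f_z^\lambda\|_\rho&\le C\sqrt\lambda\left(\varphi(\lambda)+\sqrt{\frac{\mathcal N(\lambda)}{n\lambda}}\right)\Big(\log\frac6\eta\Big)^3,\\
\|f^\dagger-f_z^\lambda\|_{\mathcal H}&\le C\left(\varphi(\lambda)+\sqrt{\frac{\mathcal N(\lambda)}{n\lambda}}\right)\Big(\log\frac6\eta\Big)^2,\\
\|f^\dagger-f_z^\lambda\|_{\rho_x}&\le C\sqrt\lambda\left(\varphi(\lambda)+\sqrt{\frac{\mathcal N(\lambda)}{n\lambda}}\right)\Big(\log\frac6\eta\Big)^2 .
\end{aligned}
$$

*Proof.* By (4) and (5),

$$
\|B^{1/2}e_\lambda\|\le\gamma\,\Gamma(\lambda),\qquad\Gamma(\lambda):=\lambda^{-1}\|B^{-1/2}\xi\|+\|B^{-q}f^\dagger\| .
$$

We use (8) to replace $B$ by $A$ in both terms. Since $\lambda^{-1}\|A^{-1/2}\xi\|\le\Delta$, and $\|A^{-q}f^\dagger\|\le D\varphi(\lambda)$ by (6), we obtain

$$
\Gamma(\lambda)\le(1+\Delta)\Delta+D\varphi(\lambda)+\max\{1,q\}R\,\Delta . \tag{10}
$$

On the event of Lemma 4.2 we have $1+\Delta\le C\ell$ by (3), and therefore $\Gamma(\lambda)\le C(\varphi(\lambda)+s(\lambda))\ell^2$. The three bounds follow, because every $f\in\mathcal H$ satisfies

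$$
\|f\|_{\mathcal H}^2+\lambda^{-1}\|f\|_{\rho_x}^2=\|B^{1/2}f\|^2,\qquad\lambda^{-1/2}\|f\|_\rho\le\|A^{1/2}f\|\le(1+\Delta)\|B^{1/2}f\|, \tag{11}
$$

where the last step is (8) again. ∎

**Remark 4.4.** The inequalities (10) and (11) hold for every sample. In the smaller range considered in [6], the product $s(\lambda)\ell$ is bounded. There $1+\Delta\le C$ on the event of Lemma 4.2, and the proof gives the first power of the logarithm, as in [6].

**Remark 4.5.** Covering is defined in [3], as here, by a power. One might also read the second hypothesis of §3.2 in the wider sense that $|r_\lambda(t)|\vartheta(t)t^{3/2}\le C\vartheta(\lambda)\lambda^{3/2}$. Theorem 4.3 remains true under this reading, with constants depending also on $\vartheta$, $\psi$ and $b$. Indeed, we then have

$$
\|B^{3/2}r_\lambda(T_x)\vartheta(T_x)\|\le C\vartheta(\lambda),\qquad\|B^{1/2}r_\lambda(T_x)\|\le C,\qquad\|\vartheta(T)-\vartheta(T_x)\|\le C\|T-T_x\|\le C\Delta .
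$$

Lemma 3.3 and (8) with $q=1$ give

$$
\|B^{1/2}r_\lambda(T_x)f^\dagger\|\le C\vartheta(\lambda)\|B^{-1}\psi(T)v\|+C\Delta\le C(\varphi(\lambda)+\Delta),
$$

and the rest of the proof is unchanged.

## 5. Choice of the regularization parameter

### 5.1. A priori choice

Let $n$ be large enough that $s(b)\le R$. Then there is a unique $\lambda_{\rm opt}\in(0,b]$ with

$$
\varphi(\lambda_{\rm opt})=s(\lambda_{\rm opt}).
$$

In [3] this value is written $\theta_{\mathcal N,\varphi}^{-1}(n^{-1/2})$. From now on let $c\le\min\{1,R^{-2}\}$. By (2) we have $s(c\lambda_*)\ge c^{-1/2}\ge R\ge s(\lambda_{\rm opt})$, so that $\lambda_{\rm opt}\in\Lambda$. Theorem 4.3 thus gives the rate $\varphi(\lambda_{\rm opt})$ in $\mathcal H$, and the rate $\sqrt{\lambda_{\rm opt}}\,\varphi(\lambda_{\rm opt})$ in the other two norms.

### 5.2. Adaptive choices

Fix $\mu>1$, on which constants may now depend, and a grid $\lambda_i=\lambda_1\mu^{i-1}$, $i=1,\dots,N$. We require the grid to lie in $\Lambda$. This corresponds to the lower restriction on $\lambda$ which [3, Thm. 5.4] inherits from [3, Thm. 4.9]. We also require $\lambda_1\le\mu\lambda_{\rm opt}$ and $\mu\lambda_N\ge\lambda_{\rm opt}$, which holds if the grid starts at or below $\mu c\lambda_*$ and is continued up to $b$.

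For $\tau>0$ define the decreasing functions

$$
\mathcal S_{\mathcal H}(\lambda)=\tau s(\lambda),\qquad\mathcal S_{\rho_x}(\lambda)=\tau\sqrt\lambda\,s(\lambda)=\tau\sqrt{\mathcal N(\lambda)/n}.
$$

For $\circ\in\{\mathcal H,\rho_x\}$ the two balancing rules are

$$
\lambda_+=\max\big\{\lambda_i:\ \|f_z^{\lambda_i}-f_z^{\lambda_j}\|_\circ\le4\mathcal S_\circ(\lambda_j),\ 1\le j\le i\big\}, \tag{12}
$$

$$
\bar\lambda=\max\big\{\lambda_i:\ \|f_z^{\lambda_{j+1}}-f_z^{\lambda_j}\|_\circ\le4\mathcal S_\circ(\lambda_j),\ 1\le j<i\big\}. \tag{13}
$$

Unlike formula (30) of [3], rule (13) tests the last step, from $\lambda_{i-1}$ to $\lambda_i$. Section 6 shows that this test is needed.

The rules call for error bounds on the whole grid at once. A union bound over the grid would cost powers of $\log\log n$, cf. [5, 9]. The following lemma, proved in the appendix, avoids this loss.

**Lemma 5.1.** *With probability at least $1-\eta$, the bound $\Delta(\lambda)\le Cs(\lambda)\ell$ holds simultaneously for all $\lambda\in\Lambda$.*

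**Theorem 5.2.** *Let Assumption 3.2 hold. There is a constant $C_0\ge1$ such that, for $\tau\ge C_0\ell^2$, the following statements hold with probability at least $1-\eta$.*

1. *If $\hat\lambda$ is chosen by (12) or (13) with $\circ=\mathcal H$, then*
$$\|f^\dagger-f_z^{\hat\lambda}\|_{\mathcal H}\le C\tau\,\varphi(\lambda_{\rm opt}).$$
2. *If $\hat\lambda$ is chosen by (12) with $\circ=\rho_x$, then*
$$\|f^\dagger-f_z^{\hat\lambda}\|_{\rho_x}\le C\tau\sqrt{\lambda_{\rm opt}}\,\varphi(\lambda_{\rm opt}).$$
*The same holds for (13), with $C$ depending also on $C'$, provided that*
$$\sum_{j=i}^N\sqrt{\mathcal N(\lambda_j)}\le C'\sqrt{\mathcal N(\lambda_i)},\qquad i=1,\dots,N. \tag{14}$$
3. *The parameters from item 2 also satisfy*
$$\|f^\dagger-f_z^{\hat\lambda}\|_{\mathcal H}\le C\tau\,\varphi(\lambda_{\rm opt}),\qquad\|f^\dagger-f_z^{\hat\lambda}\|_\rho\le C\tau\ell\sqrt{\lambda_{\rm opt}}\,\varphi(\lambda_{\rm opt}).$$

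*Proof.* We work on the event of Lemma 5.1, where the proof of Theorem 4.3 applies to every $\lambda\in\Lambda$. The first two items follow by the usual Lepskii argument, cf. De Vito et al. [10]. For $C_0$ large enough,

$$
\|e_\lambda\|_\circ\le2\mathcal S_\circ(\lambda),\qquad c\lambda_*\le\lambda\le\lambda_{\rm opt}.
$$

Let $m$ be the least index with $\mu\lambda_m\ge\lambda_{\rm opt}$. If $m>1$, then $\lambda_m<\lambda_{\rm opt}$, and $\lambda_m$ passes the tests of both rules by the triangle inequality. If $m=1$, it passes them trivially. Hence $\hat\lambda\ge\lambda_m$.

Since $\mu^{-1}\le\lambda_m/\lambda_{\rm opt}\le\mu$, (2) and (6) give $\varphi(\lambda_m)+s(\lambda_m)\le C\varphi(\lambda_{\rm opt})$. So both $\|e_{\lambda_m}\|_\circ$ and $\mathcal S_\circ(\lambda_m)$ are of the asserted order. It remains to note that

$$
\|f_z^{\lambda_+}-f_z^{\lambda_m}\|_\circ\le4\mathcal S_\circ(\lambda_m),\qquad\|f_z^{\bar\lambda}-f_z^{\lambda_m}\|_\circ\le4\sum_{j=m}^N\mathcal S_\circ(\lambda_j)\le C\mathcal S_\circ(\lambda_m).
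$$

The last step uses (2) for $\circ=\mathcal H$, and (14) for $\circ=\rho_x$.

For item 3 we split the spectrum, as is customary for the discrepancy principle. Let $\Pi$ be the spectral projection of $T_x$ for $[0,\lambda_m]$, and form $B$ with $\lambda=\lambda_m$. Then $B\le2I$ on the range of $\Pi$. As $\hat\lambda\ge\lambda_m$, (4) and (5) give

$$
\|\Pi e_{\hat\lambda}\|\le\gamma\big(\lambda_m^{-1}\|\Pi\xi\|+\|\Pi f^\dagger\|\big)\le2^p\gamma\,\Gamma(\lambda_m)\le C\tau\varphi(\lambda_{\rm opt}).
$$

Also $\|(I-\Pi)e_{\hat\lambda}\|\le\lambda_m^{-1/2}\|e_{\hat\lambda}\|_{\rho_x}\le C\tau\varphi(\lambda_{\rm opt})$ by item 2. This proves the bound in $\mathcal H$. The bound in the $\rho$-norm follows from (11) at $\lambda=\lambda_m$. ∎

**Remark 5.3.** For $\tau=C_0\ell^2$, items 1 and 2 give the bounds of [3, Thm. 5.4], apart from the additional condition (14) in one of the four cases. That condition holds if $\mathcal N(\lambda)\asymp\lambda^{-\beta}$ with $\beta>0$. Item 3 goes beyond [3, Thm. 5.4]. Adaptation in several norms at once, for other rules and up to powers of $\log\log n$, is due to Mücke [9] and Blanchard et al. [5]. Like [3, Thm. 5.4], and unlike those studies, Theorem 5.2 uses the population effective dimension in the threshold.

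## 6. An example

We show that neither (14) nor the last test in (13) can be omitted.

Let $X=\{0\}\cup\{1/k:k\ge1\}$, and give the point $1/k$ probability $2^{-k}$. Let $K(1/k,1/k)=2^{-k}$, and $K=0$ otherwise. The functions $u_k=2^{k/2}\mathbf 1_{\{1/k\}}$ satisfy

$$
\|u_k\|_{\mathcal H}^2=4^k,\qquad Tu_k=4^{-k}u_k,\qquad T_xu_k=\pi_k4^{-k}u_k,\qquad\pi_k:=\|u_k\|_{\rho_x}^2 .
$$

Here $\mathbb E\pi_k=1$ and $\operatorname{Var}\pi_k\le2^k/n$. We take $\varphi(t)=\sqrt t$, exact data $y=f^\dagger(x)$, and spectral cut-off $g_\lambda(t)=t^{-1}\mathbf 1_{\{t\ge\lambda\}}$. The grid consists of points $t_j=4^{-j}/2$, with largest point $t_0=b=1/2$. We fix $\eta$ and $\tau\ge1$.

*Condition (14).* Let $f^\dagger=\sum_{k\ge2}\beta_ku_k$, where $\beta_k^2=k\,64^{-m}$ for $m/2<k\le m$ and $m=2,4,8,\dots$. The source condition holds, because $\sum_k16^k\beta_k^2\le\sum_mm^24^{-m}<1$, the last sum running over these values of $m$.

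Let $n=64^m$ for such an $m$. By the inequalities of Chebyshev and Markov, with probability tending to one,

$$
\tfrac12<\pi_k<2\quad(k\le m),\qquad\sum_{k>m}\beta_k^2\pi_k\le\frac1n .
$$

On this event the $k$-th component, for $k\le m$, is discarded exactly in the step from $t_k$ to $t_{k-1}$. Since $\mathcal N(t_j)\ge2j/3$, we obtain for all $j>m/2$ that

$$
\|f_z^{t_{j-1}}-f_z^{t_j}\|_{\rho_x}^2\le\frac{2j+1}n\le16\,\mathcal S_{\rho_x}(t_j)^2 .
$$

Rule (13) with $\circ=\rho_x$ therefore selects $\bar\lambda\ge t_{m/2}$, and

$$
\|e_{\bar\lambda}\|_{\rho_x}^2\ge\frac1{2n}\sum_{m/2<k\le m}k\ge\frac{m^2}{8n}.
$$

On the other hand, $\mathcal N(\lambda)=O(\log(1/\lambda))$ and $\lambda_{\rm opt}^2\ge\nu/n$, so that

$$
\lambda_{\rm opt}\,\varphi(\lambda_{\rm opt})^2=\mathcal N(\lambda_{\rm opt})/n=O(m/n).
$$

The empirical error thus exceeds the rate in item 2 by a factor of order at least $\sqrt{\log n}$.

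*The last test.* Now let $f^\dagger=u_1/4$. If $\frac12<\pi_1<2$, then $f_z^{t_j}=f^\dagger$ for $j\ge1$, whereas $f_z^{t_0}=0$. Without its last test, rule (13) selects $t_0$ in either norm, and the error does not tend to zero.

## 7. Appendix

*Proof of Lemma 3.3.* Let $\psi$ be an operator monotone index function, and let $0<\sigma\le t\le b/2$. Choose a unit vector $u\in\mathbb R^2$ with $u_1^2=\sigma/(2t)$. By the Cauchy–Schwarz inequality, every $a\in\mathbb R^2$ satisfies

$$
t\langle u,a\rangle^2\le t\Big(\frac{u_1^2}\sigma+\frac{u_2^2}b\Big)(\sigma a_1^2+ba_2^2)\le\sigma a_1^2+ba_2^2 .
$$

Thus $t\,u\otimes u\le\operatorname{diag}(\sigma,b)$, and so $\psi(t)\,u\otimes u\le\operatorname{diag}(\psi(\sigma),\psi(b))$. Comparing the upper left entries gives $\psi(t)/t\le2\psi(\sigma)/\sigma$.

In particular, $\psi(\sigma)/\sigma\ge\psi(b/2)/b$ for $\sigma\le b/2$. By monotonicity this also holds for $\sigma>b/2$. For $t>b/2$ we have $\psi(t)/t\le2\psi(b)/b$. Hence $\psi(t)/t\le D\psi(\sigma)/\sigma$ for all $0<\sigma\le t\le b$, with $D=2\psi(b)/\psi(b/2)$. ∎

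*Proof of Lemma 5.1.* We use Bousquet's form of Talagrand's inequality [11]. Let $z_1,\dots,z_n$ be independent and identically distributed, and let $Z=\sup_h\sum_ih(z_i)$, where $h$ ranges over a countable class with $\mathbb Eh=0$, $|h|\le U$ and $\mathbb Eh^2\le\omega^2$. Then for $u>0$, with probability at least $1-e^{-u}$,

$$
Z\le\mathbb EZ+\sqrt{2u(n\omega^2+2U\,\mathbb EZ)}+\frac{Uu}3\le2\,\mathbb EZ+\omega\sqrt{2nu}+\frac43Uu .
$$

Take $\zeta=w\otimes k$ from the proof of Lemma 4.2, and $h=\langle\zeta-\mathbb E\zeta,H\rangle_{\rm HS}$, with $H$ in a countable dense subset of the Hilbert–Schmidt unit ball. Then $Z=n\Delta$ and $\mathbb E\Delta\le Ws(\lambda)$, and we may take $U=2W\kappa/\lambda$. Since $\mathbb E\,k\otimes k=\lambda^{-1}T(\lambda I+T)^{-1}\le\lambda^{-1}I$, we have

$$
\mathbb Eh^2\le\mathbb E\langle w,Hk\rangle^2\le W^2\,\mathbb E\|Hk\|^2\le W^2/\lambda=:\omega^2 .
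$$

Together with (3) this shows, for fixed $\lambda\in\Lambda$ and with probability at least $1-e^{-u}$, that

$$
\Delta(\lambda)\le Cs(\lambda)\Big(1+\frac u{\mathcal N(\lambda)}\Big). \tag{15}
$$

Cover $\Lambda$ by the compact intervals

$$
\Lambda_j=\{\lambda\in\Lambda:\ 2^{j-1}\nu\le\mathcal N(\lambda)\le2^j\nu\},\qquad j\ge1 .
$$

At the left endpoint of each non-empty $\Lambda_j$, apply (15) with $u=\log(2^j/\eta)\le j\ell$. There $u/\mathcal N(\lambda)\le\ell/\nu$, and the failure probabilities sum to at most $\eta$. So $\Delta\le Cs\ell$ holds at all these endpoints with probability at least $1-\eta$.

Finally, $\sqrt\lambda\,\Delta(\lambda)=\|G(\lambda I+T)^{-1/2}\|_{\rm HS}$, where $G$ is the centered sample mean of $w\otimes K_x$ and does not depend on $\lambda$. Hence $\sqrt\lambda\,\Delta(\lambda)$ is non-increasing. The function $\sqrt\lambda\,s(\lambda)=\sqrt{\mathcal N(\lambda)/n}$ varies by a factor of at most $\sqrt2$ on $\Lambda_j$. The bound therefore extends from the left endpoint to all of $\Lambda_j$. ∎
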